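# What does the nonlinear core–periphery eigenvalue determine about a network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel method of Tudisco and Higham scores the nodes of a directed, weighted network by maximizing a core quality function, with kernel exponent α, over the unit sphere of the p-norm. We ask how much of the network can be recovered from the optimal value. Fix α > 0 with α ≠ 1, and let p range over p > max{1, α}. We prove that two networks without isolated nodes have the same optimal value for infinitely many p if and only if their symmetrized weight matrices are fractionally isomorphic. Consequently, for all but countably many p, this one number identifies every tree, and almost every graph, among simple graphs without isolated nodes. The score of any one node, as a function of p, carries the same information up to a common scaling of the weights. The recommended choice p = 2α behaves differently. Along that line, the optimal value of a simple graph determines exactly the fractional isomorphism class of its line graph. The proofs rest on a transcendence principle for nonlinear fixed point equations, obtained by Ax's method.

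**Keywords:** Core–periphery, Nonlinear eigenvalue, Colour refinement, Fractional isomorphism, Inverse problem

## Introduction

A network has core–periphery structure when most of its edges touch a distinguished set of nodes (Borgatti and Everett 2000). Tudisco and Higham (2019a, 2019b) detect such structure by solving an optimization problem with two parameters, α and p. The maximizer is a vector of core scores. Twice the maximum is an eigenvalue λ of a nonlinear operator, and it measures how well the best scores fit the network.

Tudisco and Higham (2019b) report that p has little effect on the structure found, and they set p = 2α. Here we treat p as a probe and ask the inverse question: *which networks have the same eigenvalue as p varies?*

The two classical cases contained in the method suggest that little can be recovered. At α = 1, the eigenvalue depends only on the degrees. At α = 0 and p = 1, it is the spectral radius, and even the whole spectrum fails to identify almost all trees (Schwenk 1973).

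We show that the nonlinear eigenvalue retains much more. For α > 0, α ≠ 1 and p > max{1, α}, the function p ↦ λ is a complete invariant for fractional isomorphism of symmetrized networks without isolated nodes. In other words, it distinguishes exactly the networks that colour refinement distinguishes. The same holds at α = 0 for networks with no bipartite component. In that case λ is the 2p-spectral radius studied in extremal graph theory (Keevash et al. 2014; Kang and Nikiforov 2014). On the line p = 2α, by contrast, the eigenvalue of a simple graph depends only on its line graph, and we determine exactly what it retains there.

Fractional isomorphism has several known characterizations, for example by doubly stochastic matrices (Tinhofer 1986; Ramana et al. 1994) and by homomorphism counts from all trees (Dvořák 2010; Dell et al. 2018). That centralities such as PageRank cannot separate nodes of the same colour is also known (Boldi et al. 2006). Our concern is the converse.

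The closest converse results that we know come from two directions. Ballini and Deniskin (2020) used the Lindemann–Weierstrass theorem to show that nodes with equal subgraph centrality, at a nonzero algebraic parameter, are cospectral. In machine learning, Amir et al. (2023) and Bravo et al. (2024) built neural networks with scalar features that match colour refinement for generic parameters. Kojelis and Lutz (2026) obtained rational parameters under Schanuel's conjecture. Those networks have finitely many layers, and the architecture is designed for the purpose. The core score is instead the solution of a prescribed implicit equation, so there are no layers on which to run an induction. We replace that induction by a statement about all relations satisfied by the solution curve, which we prove with the differential forms of Ax (1971).

The "Notation" section fixes the setting. The "Connection with colour refinement" section describes when two nodes tie. The main results are in the "Networks with the same eigenvalue" section and the section on "The recommended choice p = 2α". The "Relations along the solution curve" section states the transcendence principle, and the "Examples" section shows why the hypotheses are needed. Proofs are in the Appendix.

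## Notation

A network $G$ has a finite node set $V$ and a nonnegative weight matrix $A$. Loops are allowed. Everything below depends on $A$ only through $B=A+A^T$. For a simple undirected graph we take $B$ to be the adjacency matrix, which changes the eigenvalue only by a factor of two.

Isolated nodes have score zero and do not affect the eigenvalue, so **we assume throughout that $d=B\mathbb 1$ is positive**. We write $cG$ for $G$ with all weights multiplied by $c>0$, and $G\sqcup G'$ for a disjoint union. Components are those of the graph of nonzero entries of $B$, where a loop counts as an odd cycle. Functions of vectors act entrywise.

Let
$$
\kappa_\alpha(a,b)=\Big(\frac{a^\alpha+b^\alpha}{2}\Big)^{1/\alpha},\qquad \kappa_0(a,b)=\sqrt{ab},\qquad f_\alpha(x)=\frac12\sum_{i,j}B_{ij}\,\kappa_\alpha(x_i,x_j).
$$
We call the parameters *admissible* if $\alpha\ge0$ and $p>\max\{1,\alpha\}$. The *core–periphery eigenvalue* is
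$$
\lambda_G=2\max\{f_\alpha(x): x\ge0,\ \|x\|_p=1\}.\tag{1}
$$
For admissible parameters the maximizer $u$ is unique and positive. It is the *core score* vector, and it satisfies
$$
\Phi_\alpha(u)=\lambda_G\,u^{p-1},\qquad \Phi_\alpha(x)_i=\sum_jB_{ij}\,\kappa_\alpha(1,x_j/x_i)^{1-\alpha}
$$
(Tudisco and Higham 2019b; see also Lemma 1).

A partition of $V$ is *equitable* if, for each class $C$, the sum $\sum_{l\in C}B_{il}$ depends only on the class of $i$. Every equitable partition refines a unique coarsest one, which colour refinement computes. Its classes are the *colours*.

Two networks $G$ and $G'$ are *fractionally isomorphic* if each colour of $G\sqcup G'$ contains equally many nodes from $G$ and from $G'$. For simple graphs, this is equivalent to $BS=SB'$ for some doubly stochastic matrix $S$ (Ramana et al. 1994).

## Connection with colour refinement

Within a single network, the only ties that persist as $p$ varies are those forced by the colours. Below, $K(n)$ is a finite number that depends only on $n$. In particular, it does not depend on the weights or on $\alpha$.

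**Theorem 1.** *Fix $\alpha\ge0$ with $\alpha\ne1$, and let $G$ have $n$ nodes. If nodes $i$ and $j$ have the same colour, then $u_i=u_j$ for all admissible $p$. Otherwise $u_i=u_j$ for at most $K(n)$ admissible values of $p$.*

Thus, apart from finitely many values of $p$, the level sets of the core score are exactly the colours.

## Networks with the same eigenvalue

The eigenvalue aggregates all the scores into one number, so different networks might agree through cancellation. Our main result rules this out under the following hypothesis.

**(H)** Either $\alpha>0$ and $\alpha\neq1$, or $\alpha=0$ and none of the networks concerned has a bipartite component.

**Theorem 2.** *Fix $\alpha$, let $G$ and $G'$ have at most $n$ nodes each, and assume (H). If $G$ and $G'$ are fractionally isomorphic, then $\lambda_G=\lambda_{G'}$ for all admissible $p$. Otherwise $\lambda_G=\lambda_{G'}$ for at most $K(n)$ admissible values of $p$.*

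For rational weights, such as message counts, one well-chosen value of $p$ serves networks of all sizes.

**Corollary 1.** *Fix $\alpha>0$ with $\alpha\ne1$. For all but countably many admissible $p$, both of the following hold.*

1. *Two networks with rational weights have the same eigenvalue if and only if they are fractionally isomorphic.*
2. *Among simple graphs without isolated nodes, the eigenvalue determines every tree up to isomorphism. It also determines all but a vanishing proportion of the graphs on $n$ nodes as $n\to\infty$.*

For real weights, the number of values of $p$ required is within about a factor of two of the number of unknowns.

**Corollary 2.** *Fix $\alpha$, consider the networks on $n$ nodes that satisfy (H), and put $N=n(n+1)/2$. For almost every choice of $2N+1$ admissible values of $p$, the corresponding eigenvalues determine each such network up to fractional isomorphism. No choice of fewer than $N$ values does so.*

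If the degrees $d_i$ are distinct, every colour is a single node. The eigenvalues then determine the matrix $B$ itself, up to relabelling.

The same information is present in each entry of the normalized score vector, even when the network is disconnected.

**Theorem 3.** *Fix $\alpha$ and assume (H). Let $i$ be a node of $G$ and $j$ a node of $G'$, with core scores $u_i$ and $u'_j$. The following are equivalent.*

1. *$u_i=u'_j$ for infinitely many admissible $p$.*
2. *$u_i=u'_j$ for all admissible $p$.*
3. *For some $c>0$, the networks $cG$ and $G'$ are fractionally isomorphic, and $i$ and $j$ have the same colour in $cG\sqcup G'$.*

## The recommended choice p = 2α

Now impose $p=2\alpha$ and let $\alpha$ vary over its admissible range $\alpha>1/2$. The substitution $y=x^\alpha$ turns the constraint in (1) into a Euclidean sphere, and this gives the problem an extra invariance. Write $L(G)$ for the line graph of a simple graph $G$. Fractional isomorphism of line graphs is defined as above, with their isolated nodes retained.

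**Theorem 4.** *Let $G$ and $G'$ be simple graphs, and let $p=2\alpha$ with $\alpha>1/2$.*

1. *If $L(G)$ and $L(G')$ are fractionally isomorphic, then $\lambda_G=\lambda_{G'}$ for all $\alpha$. Otherwise equality holds for only finitely many $\alpha$.*
2. *Two nodes of $G$ have equal scores for infinitely many $\alpha$ if and only if they have the same colour.*

So the scores still separate the colours on this line, while the eigenvalue loses information. For example, let $G$ consist of three disjoint stars with five leaves each, and let $G'$ be the Petersen graph. Both line graphs are 4-regular on 15 nodes, and
$$
\lambda_G=\lambda_{G'}=3\cdot10^{\,1-1/(2\alpha)}\qquad\text{for every }\alpha>1/2 .
$$
Three nodes of $G$ meet all its edges, whereas $G'$ is vertex-transitive. The optimal core quality cannot tell these two graphs apart at the values $\alpha=10$, $p=20$ used by Tudisco and Higham. By Theorem 2, it does so at $\alpha=10$ for all but finitely many admissible $p$.

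## Relations along the solution curve

The operator $\Phi_\alpha$ is unchanged when its argument is scaled. Hence $x=\lambda_G^{1/(p-1)}u$ satisfies
$$
\Phi_\alpha(x)=x^{p-1},\qquad \sum_i x_i^p=\lambda_G^{\,p/(p-1)}.\tag{2}
$$
With this normalization, the vector $x$ of a disjoint union is the concatenation of the vectors of its parts. Put $\varepsilon=1/(p-1)$ and $s=\log x$. The first equation in (2) becomes
$$
s=\varepsilon\log H(s),\tag{3}
$$
where
$$
H_i(s)=\sum_jB_{ij}\,h(s_j-s_i),\qquad h(t)=\kappa_\alpha(1,e^t)^{1-\alpha}.\tag{4}
$$

We study (3) for a wider class of maps $H$. Let $\mathcal E$ be the smallest set of analytic germs at $0\in\mathbb R^n$ with the following properties:

- it contains the real constants and $e^{s_1},\dots,e^{s_n}$;
- it is closed under sums and products;
- it contains $w^c$ whenever $w\in\mathcal E$, $w(0)>0$ and $c\in\mathbb R$.

This set is closed under partial differentiation, and it contains the functions $H_i$ in (4).

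Suppose that $H_1,\dots,H_n\in\mathcal E$ and $H(0)>0$. By the implicit function theorem, (3) has a unique analytic solution $s(\varepsilon)=\sum_{k\ge1}s^{(k)}\varepsilon^k$ near $\varepsilon=0$. Let $M\subseteq\mathbb R^n$ be the span of the vectors $s^{(k)}$.

**Proposition 1.** *If $R\in\mathcal E$ and $R(s(\varepsilon))\equiv0$, then $R$ vanishes on a neighbourhood of $0$ in $M$.*

An identity along the curve therefore extends to its whole linear span, where there is room to vary the scores and compare coefficients.

## Examples

The following examples show the limits of Theorem 2.

**The exponent α = 1.** Here $2f_1(x)=d^Tx$, so $\lambda_G=\|d\|_{p/(p-1)}$. The eigenvalue depends only on the degree sequence.

**Bipartite components at α = 0.** The complete bipartite graph $K_{a,b}$ has eigenvalue $2ab(4ab)^{-1/(2p)}$. Hence $K_{1,4}$ and $K_{2,2}$ agree for every $p$, although they are not fractionally isomorphic.

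**The range 1 < p < α.** Here the maximum in (1) is not an invariant of fractional isomorphism. We have $\kappa_\alpha(a,b)\le2^{-1/\alpha}(a^p+b^p)^{1/p}$, with equality only if $ab=0$. For a 2-regular graph on six nodes, Jensen's inequality then gives $f_\alpha(x)\le6\cdot2^{-1/\alpha}3^{-1/p}$. Equality requires the support of $x$ to contain exactly one end of every edge. The hexagon attains the bound, and a pair of triangles does not.

**Exceptional values of p.** A $k$-regular graph on $n$ nodes has eigenvalue $kn^{1-1/p}$. Let $p=a/b$ be admissible, with $a,b$ positive integers, and put $k=2^{a-b}$. The complete graph on $k+1$ nodes has the same eigenvalue as a perfect matching on $2^a(k+1)$ nodes. The countable exceptional set in Corollary 1 therefore contains every admissible rational number.

## Conclusion

For fixed α > 0 with α ≠ 1, the optimal core quality on the range p > max{1, α} determines exactly the fractional isomorphism class of a symmetrized network without isolated nodes. For simple graphs on the line p = 2α, it determines exactly the corresponding class of the line graph.

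These are statements about exact values. We give no explicit bound on $K(n)$ and no estimate of the numerical precision needed to separate two networks. We have also not classified the coincidences at α = 0 when bipartite components are present.

## Appendix: Theorem proofs

### Analyticity and finiteness

**Lemma 1.** *For admissible parameters, (1) has a unique maximizer $u$, and $u>0$. The vector $x=\lambda_G^{1/(p-1)}u$ is the only positive solution of $\Phi_\alpha(x)=x^{p-1}$. It is real analytic in $p$, and jointly analytic in $(\alpha,p)$ when $\alpha>0$.*

*Proof.* Consider $E(x)=2f_\alpha(x)-\|x\|_p^p/p$ on $x\ge0$. Maximizing along each ray shows that the maximizers of $E$ are the vectors $\lambda_G^{1/(p-1)}u$ with $u$ optimal in (1).

Suppose a maximizer had zero entries. Replacing them by a small $t>0$ would increase $f_\alpha$ by at least a positive multiple of $t^{\max\{1,\alpha\}}$, and would increase $\|x\|_p^p$ by only $O(t^p)$. So every maximizer is positive.

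Choose $q$ with $\max\{1,\alpha\}<q<p$, and put $w=x^q$. Power means of order at most one are concave, so $\kappa_\alpha(x_i,x_j)=\kappa_{\alpha/q}(w_i,w_j)^{1/q}$ is concave in $w$. Also, $\sum_iw_i^{p/q}$ has positive definite Hessian for $w>0$. Hence $E$ has exactly one positive critical point, and that point is nondegenerate. Since $\nabla E=\Phi_\alpha(x)-x^{p-1}$, the analytic implicit function theorem completes the proof. □

By uniqueness, the germ $s(\varepsilon)$ defined by (3) and (4) equals $\log x$ for small $\varepsilon>0$. Identities between these germs therefore extend to all admissible $p$.

**Lemma 2.** *Consider an equality between two scores, or between two eigenvalues, of networks on at most $n$ nodes. Let either $p$ vary with $\alpha$ fixed, or $\alpha$ vary with $p=2\alpha$. Then the equality holds either on the whole admissible interval or at no more than $K(n)$ points.*

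*Proof.* Scores and eigenvalues are definable functions of $(B,\alpha,p)$ in the real exponential field, which is o-minimal (Wilkie 1996). So the solution set is a finite union of points and intervals, and their number is bounded uniformly over each definable family (van den Dries 1998, Chapter 3). If the set contains an interval, Lemma 1 and analytic continuation give equality everywhere. □

### The transcendence principle

Let $\mathcal O$ be the ring of holomorphic germs in $\varepsilon$ at $0$, and let $F$ be its field of fractions. Write $D=d/d\varepsilon$, and let $[v]_k$ be the coefficient of $\varepsilon^k$ in $v\in\mathcal O$.

Let $\Omega$ be the $F$-vector space of Kähler differentials of $F$ over $\mathbb C$. The $F$-linear maps $\Omega\to F$ correspond to the $\mathbb C$-linear derivations of $F$. We use two standard facts (Ax 1971; Rosenlicht 1976).

- **(a)** There is an additive map $\mathcal L:\Omega\to\Omega$ with $\mathcal L(a\,db)=(Da)\,db+a\,d(Db)$.
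- **(b)** Let $c_1,\dots,c_l\in\mathbb C$ be linearly independent over $\mathbb Q$, let $a_1,\dots,a_l\in F^\times$, and let $b\in F$. If $\sum_rc_r\,da_r/a_r=db$ in $\Omega$, then every $a_r$ is constant.

The independence argument in the next proof is Ax's.

**Lemma 3.** *For each $k\ge1$ there is a $\mathbb C$-linear derivation $\delta$ of $F$ such that $\delta\varepsilon=0$ and*
$$
\delta(e^v)=e^v\big(\delta v+[v]_k\big)\qquad\text{for all }v\in\mathcal O.
$$

*Proof.* Put $\omega(v)=e^{-v}d(e^v)-dv\in\Omega$. This is additive in $v$, hence $\mathbb Q$-linear, and it vanishes on constants. Let $(v_j)$ represent a $\mathbb Q$-basis of $\mathcal O/\mathbb C$. We claim that the forms $\omega(v_j)$ are linearly independent over $F$.

Otherwise, take a shortest relation $\sum_ja_j\omega(v_j)=0$, scaled so that one coefficient equals $1$. Since $\mathcal L(da/a)=d(Da/a)$, we have $\mathcal L\omega(v)=0$ for every $v$. Applying $\mathcal L$ gives the shorter relation $\sum_j(Da_j)\omega(v_j)=0$. Hence every $a_j$ lies in $\mathbb C$.

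Write $a_j=\sum_rm_{jr}c_r$, where the $m_{jr}$ are integers and the $c_r$ are linearly independent over $\mathbb Q$. With $w_r=\sum_jm_{jr}v_j$, the relation reads
$$
\sum_rc_r\,\frac{d(e^{w_r})}{e^{w_r}}=d\Big(\sum_rc_rw_r\Big).
$$
By (b), each $w_r$ is constant. This forces all the $m_{jr}$ to vanish, a contradiction. The claim follows.

The linear map corresponding to $D$ sends every $\omega(v)$ to $0$ and $d\varepsilon$ to $1$. So the family remains independent when $d\varepsilon$ is added. Choose an $F$-linear map $\Omega\to F$ with $\omega(v_j)\mapsto[v_j]_k$ and $d\varepsilon\mapsto0$. By $\mathbb Q$-linearity it sends $\omega(v)$ to $[v]_k$ for every $v$. The corresponding derivation is the required $\delta$. □

From now on, write $g=\log H$ and let $J$ be the Jacobian matrix of $g$.

**Proof of Proposition 1.** Fix $k\geq1$, take $\delta$ from Lemma 3, and define
$$
\tilde\delta v=\delta v+[v]_k=e^{-v}\delta(e^v),\qquad v\in\mathcal O.
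$$
The first expression shows that $\tilde\delta$ is $\mathbb C$-linear. Let $\xi_k=\tilde\delta s\in F^n$, where $s=s(\varepsilon)$. We claim that
$$
\delta\big(w(s)\big)=\nabla w(s)\cdot\xi_k\qquad\text{for all }w\in\mathcal E.\tag{5}
$$
This holds for constants and for $e^{s_i}$, and it is preserved by sums and products. If it holds for some $w$ with $w(0)>0$, put $v=\log w(s)$. Then
$$
e^{-cv}\delta(e^{cv})=\tilde\delta(cv)=c\,\tilde\delta v=c\,\frac{\nabla w(s)\cdot\xi_k}{w(s)},
$$
which is (5) for $w^c$. This proves the claim.

By (3), $H_i(s)=e^{s_i/\varepsilon}$, and $s_i/\varepsilon\in\mathcal O$. Applying (5) to the $H_i$ gives $\tilde\delta(s/\varepsilon)=J(s)\xi_k$. On the other hand, $\delta\varepsilon=0$ gives
$$
\tilde\delta(s/\varepsilon)=\frac{\xi_k-s^{(k)}}{\varepsilon}+s^{(k+1)}.
$$
Therefore
$$
\big(I-\varepsilon J(s)\big)\,\xi_k=s^{(k)}-\varepsilon s^{(k+1)}.
$$
It follows that $\xi_k$ is holomorphic at $0$, with $\xi_k(0)=s^{(k)}$.

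If $c\in\mathbb R^n$ is orthogonal to $M$, then $c\cdot s=0$, so $c\cdot\xi_k=0$. Thus each $\xi_k$ lies in the $F$-span of $M$. Choose indices $k$ for which the vectors $s^{(k)}$ form a basis of $M$. The corresponding $\xi_k$ are independent at $\varepsilon=0$, so they form a basis of that $F$-span.

Now suppose that $R(s)=0$. By (5), $\nabla R(s)\cdot\xi_k=0$ for every $k$. Hence $(\partial_vR)(s)=0$ for every direction $v\in M$. Since $\partial_vR\in\mathcal E$, we may repeat the argument. Setting $\varepsilon=0$ then shows that all derivatives of $R|_M$ vanish at the origin. As $R$ is analytic, $R|_M$ vanishes near $0$. □

**Lemma 4.** *In the setting of Proposition 1, let $\theta\in\mathbb R$ be such that $I+\theta J(0)$ is invertible, and put $z(v)=v+\theta g(v)$. Let $m_1,\dots,m_l\in\mathbb R^n$ be such that the germs $m_a\cdot s(\varepsilon)$ are pairwise distinct. Then the germs $\exp\big(m_a\cdot z(s(\varepsilon))\big)$ are linearly independent over $\mathbb R$.*

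*Proof.* Let $c$ be orthogonal to $M$. By (3), $c\cdot g(s(\varepsilon))=0$, so $\prod_iH_i^{c_i}-1\in\mathcal E$ vanishes along the curve. By Proposition 1, it vanishes on $M$ near $0$. Hence $g$, and therefore $z$, maps a neighbourhood of $0$ in $M$ into $M$. The derivative of $z|_M$ at $0$ is injective, so the image of each such neighbourhood contains a nonempty open subset of $M$.

Each function $\exp(m_a\cdot z)$ belongs to $\mathcal E$. By Proposition 1, a linear relation along the curve therefore gives $\sum_ab_a\,e^{m_a\cdot w}=0$ for all $w$ in an open subset of $M$. The linear forms $w\mapsto m_a\cdot w$ are distinct on $M$, so every $b_a$ is zero. □

### Ties between nodes

The next lemma adapts the Taylor coefficient argument of Bravo et al. (2024) to allow dilations of either sign.

**Lemma 5.** *Let $\alpha\ge0$ with $\alpha\ne1$, and let $c_1,\dots,c_l$ be distinct real numbers. Then the germs $t\mapsto h(c_at)$ are linearly independent.*

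*Proof.* The even and odd parts of $h$ are analytic on $\mathbb R$, and neither is a polynomial. Indeed, for $\alpha<1$ both grow exponentially. For $\alpha>1$ they tend to $2^{-1/\alpha}$ and $-2^{-1/\alpha}$ as $t\to+\infty$, while their values at $0$ are $1$ and $0$. Hence $h^{(k)}(0)\ne0$ for infinitely many even $k$ and infinitely many odd $k$.

A nontrivial relation $\sum_ab_ah(c_at)=0$ gives $\sum_ab_ac_a^k=0$ for all these $k$. Let $c=\max\{|c_a|:b_a\neq0\}$. Since $h(0)=1$, we must have $c>0$. Let $b_+$ and $b_-$ be the coefficients belonging to $c$ and $-c$, taken as zero if absent. Divide by $c^k$ and let $k\to\infty$ through each parity. We obtain $b_++b_-=b_+-b_-=0$, a contradiction. □

**Proof of Theorem 1.** The map $g$ preserves the space of vectors that are constant on colours. Solving (3) within that space shows that $s(\varepsilon)$ lies in it. Nodes of the same colour therefore tie for all admissible $p$. This part also holds for $\alpha=1$.

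For the converse, write $i\approx j$ if $s_i(\varepsilon)\equiv s_j(\varepsilon)$, or equivalently if $v_i=v_j$ for all $v\in M$. By Lemma 2, it suffices to show that the partition defined by $\approx$ is equitable.

Let $i\approx j$. By (3), $H_i-H_j$ vanishes along the curve, so it vanishes on $M$ near $0$. Choose $v\in M$ that takes different values on different $\approx$-classes. For small $t$,
$$
0=H_i(tv)-H_j(tv)=\sum_l(B_{il}-B_{jl})\,h\big(t(v_l-v_i)\big).
$$
By Lemma 5, $\sum_{l\in C}(B_{il}-B_{jl})=0$ for each $\approx$-class $C$, as required. □

### Equal eigenvalues and equal scores

**Proof of Theorem 2.** Work in $G\sqcup G'$. By Theorem 1, all nodes of a colour $C$ share one value $x_C$, and different colours give different functions of $p$. Let $n_C$ and $n'_C$ count the nodes of $C$ in $G$ and in $G'$. By (2),
$$
\lambda_G^{\,p/(p-1)}-\lambda_{G'}^{\,p/(p-1)}=\sum_C(n_C-n'_C)\,x_C^p.\tag{6}
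$$
This proves the first assertion.

For the second, we check that Lemma 4 applies with $\theta=1$. Let $P=\operatorname{diag}(d)^{-1}B$. Since $h'(0)=(1-\alpha)/2$,
$$
I+J(0)=\frac{1+\alpha}{2}\,I+\frac{1-\alpha}{2}\,P.
$$
The eigenvalues of $P$ lie in $[-1,1]$, and $-1$ occurs only if there is a bipartite component. The eigenvalues of $I+J(0)$ therefore lie between $\alpha$ and $1$, and under (H) they are nonzero.

Along the curve, $z=(1+1/\varepsilon)s=ps$, so $e^{z_i}=x_i^p$. By Lemma 4, the functions $x_C^p$ are linearly independent. Hence (6) vanishes identically only if $n_C=n_C'$ for every $C$. Lemma 2 completes the proof. □

**Proof of Corollary 1.** There are countably many pairs of networks with rational weights. By Theorem 2, each pair that is not fractionally isomorphic excludes finitely many $p$. This proves the first part.

A simple graph that is fractionally isomorphic to a tree is isomorphic to it (Ramana et al. 1994; Arvind et al. 2017). Also, in almost all graphs every colour is a single node (Babai et al. 1980). For such a graph, fractional isomorphism pairs the nodes by colour, and equitability makes this pairing an isomorphism. □

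**Proof of Corollary 2.** The upper bound uses a dimension count in the manner of Sontag (2002). Consider the set of tuples $(B,B',p_1,\dots,p_{2N+1})$ for which $B$ and $B'$ satisfy (H), are not fractionally isomorphic, and have equal eigenvalues at each $p_k$.

This set is definable. By Theorem 2 its fibres over $(B,B')$ are finite, so its dimension is at most $2N$ (van den Dries 1998, Chapter 4). Its projection to the last $2N+1$ coordinates thus has measure zero.

For the lower bound, the positive symmetric matrices with $d_1<\dots<d_n$ form a nonempty open subset of $\mathbb R^N$. No two of them are fractionally isomorphic. The eigenvalues depend continuously on $B$, and by invariance of domain this set has no continuous injection into a space of dimension less than $N$. □

**Proof of Theorem 3.** Statements 1 and 2 are equivalent by Lemma 2. The network $cG$ has the same scores as $G$ and has eigenvalue $c\lambda_G$. So statement 3 implies statement 2, by Theorems 1 and 2.

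Assume statement 2. In $G\sqcup G'$ we have
$$
\sum_{l\in V}(x_l/x_i)^p=u_i^{-p}=(u_j')^{-p}=\sum_{l\in V'}(x_l/x_j)^p.
$$
By Lemma 4 with $\theta=1$, the multisets of germs $\{s_l-s_i:l\in V\}$ and $\{s_l-s_j:l\in V'\}$ coincide. Since $u_i=u'_j$, the vectors $u$ and $u'$ agree for all $p$ after one fixed relabelling.

The vector $u$ is a critical point of $x\mapsto\log\big(2f_\alpha(x)\big)-\log\|x\|_p$, whose value there is $\log\lambda_G$. Differentiating in $p$ gives
$$
\frac{d}{dp}\log\lambda_G=-\frac1p\sum_{l\in V}u_l^p\log u_l .
$$
The right side is the same for $G'$. Hence $\lambda_{G'}=c\lambda_G=\lambda_{cG}$ for a constant $c>0$.

By Theorem 2, $cG$ and $G'$ are fractionally isomorphic. In their union, $x_i=\lambda_{cG}^{1/(p-1)}u_i=x_j$ for all $p$. By Theorem 1, $i$ and $j$ have the same colour. □

### The line p = 2α

**Proof of Theorem 4.** Work in $G\sqcup G'$, and put $y=x^\alpha$ and $\beta=1-1/\alpha\in(-1,1)$. For an edge $e=\{i,j\}$, define
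$$
\tau_e=\frac{y_i+y_j}{2},\qquad \sigma_e=-\beta\log\tau_e .
$$
With $p=2\alpha$, the equation $\Phi_\alpha(x)=x^{p-1}$ becomes
$$
y_i=\sum_{e\ni i}e^{\sigma_e}.\tag{7}
$$

Let $T_{ef}=|e\cap f|$ for edges $e$ and $f$. The matrix $T$ is a Gram matrix, so it is positive semidefinite, and $T-2I$ is the adjacency matrix of the line graph. Summing (7) over the two ends of $e$ gives $\tau_e=\frac12\sum_fT_{ef}e^{\sigma_f}$. Hence
$$
\sigma=\beta\log H(\sigma),\qquad H_e(\sigma)=\Big(\frac12\sum_fT_{ef}\,e^{\sigma_f}\Big)^{-1}.
$$
This has the form (3), with variables indexed by edges and with $\beta$ in place of $\varepsilon$. By Lemma 1, $\sigma$ is analytic on $(-1,1)$, and $\sigma(0)=0$. We may therefore use Lemma 4, with $g=\log H$ and $J$ now referring to this system.

We first show that $\sigma_e\equiv\sigma_f$ exactly when $e$ and $f$ have the same colour in the line graph. The map $g$ preserves vectors that are constant on those colours, which gives one direction. Conversely, $\sigma_e\equiv\sigma_f$ implies $\tau_e\equiv\tau_f$, that is,
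$$
\sum_{e'}(T_{ee'}-T_{fe'})\,e^{\sigma_{e'}}\equiv0 .
$$
By Lemma 4 with $\theta=0$, the coefficients sum to zero over each class of identical germs $\sigma_{e'}$. The partition into these classes is thus equitable for $T$, and hence for $T-2I$.

Next, by (2) and (7),
$$
\lambda_G^{\,p/(p-1)}=\sum_{i\in V}y_i^2=2\sum_{e\in G}\tau_e\,e^{\sigma_e}=2\sum_{e\in G}\exp\big(\sigma_e-g_e(\sigma)\big),
$$
and likewise for $G'$. The terms of the last sum are constant on the colours of the line graph. Moreover,
$$
I-J(0)=I+\operatorname{diag}(T\mathbb 1)^{-1}T
$$
is invertible, because $T$ is positive semidefinite. By Lemma 4 with $\theta=-1$, terms belonging to different colours are linearly independent.

The two eigenvalues therefore agree identically if and only if each colour contains equally many edges of $G$ and of $G'$. Together with Lemma 2, this proves part 1.

For part 2, nodes of the same colour always tie, as shown in the proof of Theorem 1. Conversely, suppose $y_i\equiv y_j$. By (7) and Lemma 4 with $\theta=0$, the multisets of germs $\{\sigma_e:e\ni i\}$ and $\{\sigma_e:e\ni j\}$ coincide. The germ $\sigma_e$ determines the sum of $y$ over the two ends of $e$. So the neighbours of $i$ and the neighbours of $j$ carry the same multiset of germs $y_l$. The partition by identical scores is therefore equitable, and Lemma 2 completes the proof. □
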